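\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bt}[1]{\beta^{\otimes #1}}

\title{A short proof of the forward error bound\\ for recursive bilinear algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the forward error bound of Dumas, Pernet and
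Sedoglavic for recursive bilinear algorithms. The setting is theirs: the
standard floating point model, linear combinations evaluated as inner products,
an arbitrary base case with a norm-wise error bound, and any entrywise norms on
the input and on the output. We show that the computed result is the exact value
of a nearby bilinear map. The induction then consists of one identity and two
elementary norm inequalities, and it holds to all orders in the unit round-off.
All the original constants are recovered, except those given for matrix
multiplication with the $2$-norm on the output and the max-norm on the input.
In that case we show that the original bound is false, and we correct it.
The proof also allows a smaller growth factor: for Strassen's algorithm, with the
max-norm on the output and the $2$-norm on the input, $4.37$ instead of $6.83$.
\end{abstract}

\tableofcontents

\section{Introduction}

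Fast matrix multiplication is obtained in practice by nesting a small bilinear
scheme inside itself. Each level saves products, and each level magnifies the
rounding errors.

In this paper, we give a short proof of the theorem of Dumas, Pernet and
Sedoglavic that measures this effect~\cite[Theorem~18]{DPS}. It applies in the
standard floating point model, with an entrywise $p$-norm on the error and an
entrywise $q$-norm on the input. It says that each level adds to the error bound
a term proportional to the norm of the exact subproblem, and multiplies the sum
by a \emph{growth factor}~$\gamma$.

To do so, we compare bilinear maps rather than vectors. Once its rounding errors
are fixed, a level of recursion is described by the same formula as the exact
map, with diagonal factors close to the identity inserted. We subtract the two
formulas and take norms.

Error bounds for Strassen's algorithm go back to Brent~\cite{Brent}; see
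Higham~\cite[Ch.~23]{Higham} for this algorithm and for Winograd's variant.
General schemes were treated in max-norm by Bini and Lotti~\cite{BL}, Demmel et
al.~\cite{DDHK} and Ballard et al.~\cite{BBDLS}, at the price of an extra factor
proportional to the number of levels. Schwartz et al.~\cite{STVW} considered
algorithms with an alternative basis, and Dai and Lim~\cite{DL} introduced a
growth factor built on dual norms, for a single level. Dumas, Pernet and
Sedoglavic obtained the recursive bound, with no extra factor for matrix
products, first for $p=\infty$~\cite[Theorem~12]{DPS24} and then in
general~\cite{DPS}. Their two proofs follow the same plan and are the only ones
that we know; the later note~\cite{DPS26} quotes the result. More recently,
Solomonik and Bl\"aser~\cite[\S7.2]{SB} have bounded the round-off of bilinear
algorithms by a different parameter, a product of spectral norms.

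Our ingredients are classical. Collecting the factors $1+\delta$ term by term is
the method of~\cite{BL,DDHK,BBDLS}; we do it for one level at a time. Using the
norm of the exact subproblem at each level is the idea
of~\cite{Brent,Higham,DPS24,DPS}, and to first order our scalar recurrence is
that of~\cite{DPS}. Lemma~\ref{lem:block} extends~\cite[Lemma~12]{DPS} to blocks,
Lemma~\ref{lem:product} is the usual bound for a perturbed
product~\cite[Ch.~3]{Higham}, and the base case uses the rank-one perturbation
of Rigal and Gaches~\cite{RG}. What changes is the induction hypothesis.

\paragraph{Differences with the original proof}
Statement numbers and constants from~\cite{DPS} are those of its arXiv version,
the only one that we have consulted.
\begin{itemize}
\item The proof in~\cite{DPS} follows four errors through each level: those of
the two operands, of the recursive call and of the recombination. Each has its
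own estimate and its own second order remainder. Here no intermediate error is
estimated, and no bound for inner products with inexact input is needed.
\item A single inequality, Lemma~\ref{lem:block}, bounds both the exact map and
its distance to the computed one.
\item The induction has no remainder terms, so the bound holds to all orders.
The bound for alternative bases then follows in a few lines.
\item For matrix multiplication with $(p,q)=(2,\infty)$, the theorem is false
with the constants of~\cite{DPS}, so in this one case we prove a corrected
statement (Remark~\ref{rem:false}). In every other case we obtain the bound as
stated there.
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:rep} describes the algorithms and the arithmetic.
Section~\ref{sec:bounds} contains the proof and its extension to alternative
bases. Section~\ref{sec:smaller} draws a smaller growth factor from the same
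argument.

\section{Representation of recursive bilinear algorithms}\label{sec:rep}

\paragraph{Illustrating example}
Strassen's scheme~\cite{Strassen} multiplies two $2\times2$ matrices through
\begin{equation}\label{eq:strassen}
\begin{aligned}
\rho_1&=(a_{11}+a_{22})(b_{11}+b_{22}), & \rho_2&=(a_{21}+a_{22})b_{11},\\
\rho_3&=a_{11}(b_{12}-b_{22}), & \rho_4&=a_{22}(b_{21}-b_{11}),\\
\rho_5&=(a_{11}+a_{12})b_{22}, & \rho_6&=(a_{21}-a_{11})(b_{11}+b_{12}),\\
\rho_7&=(a_{12}-a_{22})(b_{21}+b_{22}),
\end{aligned}
\end{equation}
followed by $c_{11}=\rho_1+\rho_4-\rho_5+\rho_7$, $c_{12}=\rho_3+\rho_5$,
$c_{21}=\rho_2+\rho_4$ and $c_{22}=\rho_1-\rho_2+\rho_3+\rho_6$.
The coefficients of the left factors, of the right factors and of the outputs
form three matrices.

\subsection{Hopcroft--Musinski representation and recursion}

In general~\cite{HM}, three real matrices $[\mL;\mR;\mP]$ represent the bilinear
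map $\beta$ whose $j$-th coordinate is
$\sum_i \mP_{ji}(\mL_{i,*}\cdot u)(\mR_{i,*}\cdot v)$, where $\mL_{i,*}$ is the
$i$-th row of $\mL$. We assume that $\beta\neq0$.

Let $\bt{0}=\beta^{(0)}$ be any bilinear map, called the base case. To define
$\bt{(t+1)}$, cut $u$ into blocks $u_a$, one for each column of $\mL$, and $v$
into blocks $v_b$, one for each column of $\mR$. The $j$-th block of the output
is
\begin{align}
\bt{(t+1)}(u,v)_j
&=\sum_i \mP_{ji}\,\bt{t}\Bigl(\sum_a \mL_{ia}u_a,\ \sum_b \mR_{ib}v_b\Bigr)
\label{eq:algo}\\
&=\sum_{i,a,b}\mP_{ji}\mL_{ia}\mR_{ib}\;\bt{t}(u_a,v_b).\label{eq:exact}
\end{align}
The algorithm evaluates~\eqref{eq:algo}, with one recursive call for each $i$.
The expanded form~\eqref{eq:exact} serves only in the analysis.

\subsection{Floating point evaluation}\label{sec:model}

In the standard model~\cite[Ch.~2]{Higham}, each operation returns its exact
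result times some $1+\delta$ with $|\delta|\le\eps$. As in~\cite{DPS}, the
coefficients of $[\mL;\mR;\mP]$ are taken as exact, and each linear combination
of blocks is evaluated coordinate by coordinate as an inner product. Zero
coefficients are skipped, and the order of summation is arbitrary.

Let $\norm{w}_0$ be the number of non-zero entries of $w$. Each term of
$\sum_a w_az_a$ goes through one multiplication and fewer than $\norm{w}_0$
additions. The computed value of this combination of blocks is therefore
\begin{equation}\label{eq:round}
\sum_a w_aD_az_a,\qquad D_a\text{ diagonal},\qquad
\norm{D_a-I}\le(1+\eps)^{\norm{w}_0}-1 .
\end{equation}
Here the norm of a diagonal matrix is its largest entry in absolute value, which
is its operator norm for every $p$-norm.

\section{Accuracy bounds for bilinear maps}\label{sec:bounds}

Fix $1\le p,q\le\infty$ and let $q^\star$ be the conjugate exponent of $q$.
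Vector norms are entrywise, even when the vector stores a matrix. Thus the
$p$-norm of a vector is the $p$-norm of the list of the $p$-norms of its blocks.
For a bilinear map $B$, let $\norm{B}$ be the least constant such that
$\norm{B(x,y)}_p\le\norm{B}\,\norm{x}_q\norm{y}_q$ for all $x,y$. Linear maps
carry the operator $q$-norm when they act on an input, and the operator $p$-norm
when they act on an output.

\subsection{Bounds on the norm of bilinear maps}

\begin{definition}[\cite{DPS,BBDLS}]
The \emph{growth factor} and the \emph{prefactor} of $[\mL;\mR;\mP]$ are
\begin{align*}
\gamma&=\Bigl\lVert\Bigl(\sum_i|\mP_{ji}|\,\norm{\mL_{i,*}}_{q^\star}
\norm{\mR_{i,*}}_{q^\star}\Bigr)_{\!j}\Bigr\rVert_p,\\
Q_0&=\max_j\Bigl(\norm{\mP_{j,*}}_0+\max_{i:\,\mP_{ji}\neq0}
\bigl(\norm{\mL_{i,*}}_0+\norm{\mR_{i,*}}_0\bigr)\Bigr).
\end{align*}
We call $(\Gamma^{(0)},\Gamma)$ a pair of \emph{amplification factors} if
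$\norm{\bt{t}}\le\Gamma^{(0)}\Gamma^t$ for all $t\ge0$.
\end{definition}

\begin{lemma}\label{lem:block}
For all indices with $\mP_{ji}\mL_{ia}\mR_{ib}\neq0$, let $B_{jiab}$ be a
bilinear map of norm at most $\kappa$. Then the bilinear map whose $j$-th block
is $\sum_{i,a,b}\mP_{ji}\mL_{ia}\mR_{ib}\,B_{jiab}(u_a,v_b)$ has norm at most
$\gamma\kappa$.
\end{lemma}

\begin{proof}
The $j$-th block has $p$-norm at most
\begin{equation}\label{eq:block}
\kappa\sum_i|\mP_{ji}|\Bigl(\sum_a|\mL_{ia}|\,\norm{u_a}_q\Bigr)
\Bigl(\sum_b|\mR_{ib}|\,\norm{v_b}_q\Bigr).
\end{equation}
By H\"older's inequality, the inner sums are at most
$\norm{\mL_{i,*}}_{q^\star}\norm{u}_q$ and
$\norm{\mR_{i,*}}_{q^\star}\norm{v}_q$. Take the $p$-norm over $j$.
\end{proof}

\begin{lemma}\label{lem:product}
Let a bilinear map be composed from maps $X_1,\dots,X_n$, one bilinear and the
others linear, with $\norm{X_s}\le\mu_s$. If each $X_s$ is replaced by
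$X_s+\Delta_s$ with $\norm{\Delta_s}\le\eta_s$, then the composite changes by at
most $\prod_s(\mu_s+\eta_s)-\prod_s\mu_s$ in norm.
\end{lemma}

\begin{proof}
The composite is linear in each factor. Expand it, remove the term that contains
no $\Delta_s$, and bound each other term by the product of the norms of its
factors.
\end{proof}

The next lemma only supplies values for the amplification factors.

\begin{lemma}\label{lem:ampl}
For any $\gamma^{(0)}\ge\norm{\beta^{(0)}}$, one may take
$(\Gamma^{(0)},\Gamma)=(\gamma^{(0)},\gamma)$. If $\beta$ and $\beta^{(0)}$ are
matrix products of sizes $m\times k\times n$ and $m_0\times k_0\times n_0$, one
may also take
\[
\begin{array}{ccccc}
\toprule
(p,q)&(\infty,\infty)&(2,2)&(\infty,2)&(2,\infty)\\
\midrule
\Gamma^{(0)}&k_0&1&1&k_0\sqrt{m_0n_0}\\
\Gamma&k&1&1&k\sqrt{mn}\\
\bottomrule
\end{array}
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:block} and~\eqref{eq:exact} give
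$\norm{\bt{(t+1)}}\le\gamma\norm{\bt{t}}$, hence the first claim. A matrix
product $C=AB$ of size $m\times k\times n$ satisfies
\[
\norm{C}_\infty\le k\norm{A}_\infty\norm{B}_\infty,\qquad
\norm{C}_\infty\le\norm{C}_2\le\norm{A}_2\norm{B}_2,\qquad
\norm{C}_2\le\sqrt{mn}\,\norm{C}_\infty .
\]
Apply this to $\bt{t}$, which is the product of size
$m_0m^t\times k_0k^t\times n_0n^t$ up to the order of the entries.
\end{proof}

\subsection{Forward error of recursive algorithms}

\begin{theorem}\label{th:main}
Let $(\Gamma^{(0)},\Gamma)$ be amplification factors and put
$M_t=\Gamma^{(0)}\Gamma^t$. Assume that the base case algorithm computes every
$\beta^{(0)}(x,y)$ with an error of $p$-norm at most $E_0\norm{x}_q\norm{y}_q$,
and define
\begin{equation}\label{eq:rec}
E_{t+1}=\gamma\bigl((1+\eps)^{Q_0}(M_t+E_t)-M_t\bigr).
\end{equation}
In the model of Section~\ref{sec:model}, a run of the algorithm with $\ell$
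levels on $(u,v)$ returns $\widehat B(u,v)$, for a bilinear map $\widehat B$
that depends on the run and satisfies $\norm{\widehat B-\bt{\ell}}\le E_\ell$.
Hence
\[
\bigl\lVert\widehat{\bt{\ell}(u,v)}-\bt{\ell}(u,v)\bigr\rVert_p
\le E_\ell\,\norm{u}_q\norm{v}_q .
\]
If $E_0=f^{(0)}\eps+O(\eps^2)$, then $E_\ell=f^{(\ell)}\eps+O(\eps^2)$ with
\begin{equation}\label{eq:f}
f^{(\ell)}=\gamma^\ell\Bigl(f^{(0)}+Q_0\Gamma^{(0)}
\sum_{t=0}^{\ell-1}\Bigl(\frac{\Gamma}{\gamma}\Bigr)^{t}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
For $\ell=0$, let $z$ be the error made on $(u,v)$. If $z=0$, take
$\widehat B=\beta^{(0)}$. Otherwise $u$ and $v$ are non-zero. Choose linear
forms $\lambda,\lambda'$ of norms $1/\norm{u}_q$ and $1/\norm{v}_q$ with
$\lambda(u)=\lambda'(v)=1$, and take
$\widehat B(x,y)=\beta^{(0)}(x,y)+\lambda(x)\lambda'(y)z$.

Now consider a run with $t+1$ levels. By induction, its $i$-th recursive call
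evaluates a bilinear map $\widehat B_i$ with
$\norm{\widehat B_i-\bt{t}}\le E_t$. Apply~\eqref{eq:round} to the three linear
combinations in~\eqref{eq:algo} and expand. The $j$-th computed block is
\begin{equation}\label{eq:computed}
\sum_{i,a,b}\mP_{ji}\mL_{ia}\mR_{ib}\;
D_{ji}\,\widehat B_i\bigl(D'_{ia}u_a,\,D''_{ib}v_b\bigr).
\end{equation}
With the diagonal matrices and the $\widehat B_i$ held fixed, this formula
defines the bilinear map $\widehat B$. When $\mP_{ji}\neq0$, the exponents
that~\eqref{eq:round} attaches to $D_{ji}$, $D'_{ia}$ and $D''_{ib}$ add up to
at most $Q_0$. So Lemma~\ref{lem:product} gives
\[
\bigl\lVert D_{ji}\,\widehat B_i(D'_{ia}\,\cdot\,,D''_{ib}\,\cdot\,)-\bt{t}
\bigr\rVert\le(1+\eps)^{Q_0}(M_t+E_t)-M_t .
\]
Subtracting~\eqref{eq:exact} from~\eqref{eq:computed} and applying
Lemma~\ref{lem:block}, we get $\norm{\widehat B-\bt{(t+1)}}\le E_{t+1}$.

To first order, \eqref{eq:rec} reads $f^{(t+1)}=\gamma(f^{(t)}+Q_0M_t)$, whose
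solution is~\eqref{eq:f}.
\end{proof}

With the factors of Lemma~\ref{lem:ampl}, formula~\eqref{eq:f}
is~\cite[Theorem~18]{DPS}, except for the last column of the table, which we
discuss in Remark~\ref{rem:false}.

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{th:main},
\[
f^{(\ell)}=
\begin{cases}
\gamma^\ell f^{(0)}+Q_0\Gamma^{(0)}\gamma\,
\dfrac{\gamma^\ell-\Gamma^\ell}{\gamma-\Gamma}&\text{if }\Gamma\neq\gamma,\\[2ex]
\gamma^\ell\bigl(f^{(0)}+\ell\,Q_0\Gamma^{(0)}\bigr)&\text{if }\Gamma=\gamma.
\end{cases}
\]
If the base case is the classical matrix product, one may take
$f^{(0)}=k_0\Gamma^{(0)}$ in the four cases tabulated in Lemma~\ref{lem:ampl}.
\end{corollary}

\begin{proof}
Sum the geometric progression. The error of the classical product is at most
$((1+\eps)^{k_0}-1)\,|A|\,|B|$ entrywise, and the matrix $|A|\,|B|$ has $p$-norm
at most $\Gamma^{(0)}\norm{A}_q\norm{B}_q$.
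\end{proof}

\begin{remark}
In~\cite{DPS} the base case error is written
$f^{(0)}\norm{x}_q\norm{y}_q\eps+O(\eps^2)$. If this remainder is only known to
be uniform on bounded inputs, split each base case error into two vectors
accordingly. With the diagonal matrices fixed, the result depends linearly on
the outputs of the base case calls, with bounded coefficients. The remainders
thus contribute $O(\eps^2)$, and the proof applies to the rest with
$E_0=f^{(0)}\eps$. So~\eqref{eq:f} also holds under this reading.
\end{remark}

\begin{remark}\label{rem:false}
For matrix products and $(p,q)=(2,\infty)$, the values used
in~\cite[Lemma~14]{DPS} are $(\Gamma^{(0)},\Gamma)=(k_0^{3/2},k^{3/2})$. They
are not amplification factors: matrices of ones attain the values of
Lemma~\ref{lem:ampl}. The error bound itself fails with them, as two examples
show.

First take one level of the scheme $a_1b_1+a_2b_2$, so that $\gamma=2$ and
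$Q_0=4$. As base case take the $N\times1\times N$ product, for which
$f^{(0)}=N$ is valid. The claimed factor is $f^{(1)}=2N+8$. Work in binary
arithmetic with unit round-off $\eps$, rounding to nearest with ties to even.
Let every row of $A$ be $(1+2\eps,\,1+4\eps)$ and every entry of $B$ be
$1-\eps$. The two products round to $1$ and $1+2\eps$, and their sum rounds to
$2$. The exact entry is $2+4\eps-6\eps^2$. The error has $2$-norm
$4N\eps+O(\eps^2)$, which exceeds the claim for $N\ge5$.

For a square example, take the classical $2\times2\times2$ scheme with a scalar
base case, so that $\gamma=Q_0=4$ and $f^{(0)}=1$. The claimed factor is less
than $15\cdot4^\ell$. On matrices of ones, the standard model allows
$\delta=\eps$ in every base case product and every addition, and $\delta=0$
elsewhere. The error then has $2$-norm at least $(\ell+1)4^\ell\eps$, which
exceeds the claim for $\ell\ge14$.

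As long as $k\sqrt{mn}<\gamma$, the corrected factor is still $O(\gamma^\ell)$
and only the constant changes. This holds for Strassen's scheme, where
$k\sqrt{mn}=4$ and $\gamma=\sqrt{320}$.
\end{remark}

\subsection{Forward error with an alternative basis}

An alternative basis algorithm~\cite{KS} computes
$(\nu^\intercal)^{\otimes\ell}\,\bt{\ell}(\phi^{\otimes\ell}u,\psi^{\otimes\ell}v)$.
Each change of basis is made in $\ell$ passes, and a pass applies the matrix
$\phi$, $\psi$ or $\nu^\intercal$ along one block index, by inner products. For
a matrix $X$, let $Q_X=\max_i\norm{X_{i,*}}_0$ and
$N_q(X)=\norm{(\norm{X_{i,*}}_{q^\star})_i}_q$.

\begin{theorem}[{\cite[\S3.3]{DPS}}]
Let $\gamma^{(0)}\ge\norm{\beta^{(0)}}$, and let the base case satisfy the
assumption of Theorem~\ref{th:main} with $E_0=f^{(0)}\eps+O(\eps^2)$. Put
$c=N_q(\phi)N_q(\psi)N_p(\nu^\intercal)$ and
$Q'=Q_\phi+Q_\psi+Q_{\nu^\intercal}$. Then the error of the alternative basis
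algorithm has $p$-norm at most
\[
(c\gamma)^\ell\bigl(f^{(0)}+\ell\,\gamma^{(0)}(Q_0+Q')\bigr)
\norm{u}_q\norm{v}_q\,\eps+O(\eps^2).
\]
\end{theorem}

\begin{proof}
Up to the order of the coordinates, a pass is a direct sum of copies of a matrix
$X$. By H\"older's inequality, it has norm at most $N_q(X)$, and so does its
entrywise absolute value (read $p$ for $q$ on the output side). Rounding changes
each of its entries by a relative amount at most $\theta=(1+\eps)^{Q_X}-1$,
hence changes the pass by at most $\theta N_q(X)$ in norm. Apply
Lemma~\ref{lem:product} to the $3\ell$ passes and to the map $\widehat B$ of
Theorem~\ref{th:main}, with $M_\ell=\gamma^{(0)}\gamma^\ell$. The error is at
most
$c^\ell\bigl((1+\eps)^{\ell Q'}(M_\ell+E_\ell)-M_\ell\bigr)\norm{u}_q\norm{v}_q$.
Expand this to first order, using Corollary~\ref{cor:closed}.
\end{proof}

\section{A smaller growth factor}\label{sec:smaller}

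The growth factor entered the proofs only through Lemma~\ref{lem:block}, and
the use of H\"older's inequality there can be omitted. As is usual in
componentwise error analysis, consider the scheme with its signs removed. Let
$\bar\beta$ be the map represented by $[\,|\mL|;|\mR|;|\mP|\,]$, and let
$\bar\gamma=\norm{\bar\beta}$.

\begin{proposition}
We have $\bar\gamma\le\gamma$, and Lemma~\ref{lem:block},
Lemma~\ref{lem:ampl} and Theorem~\ref{th:main} remain true with $\bar\gamma$ in
place of $\gamma$.
\end{proposition}

\begin{proof}
The quantity~\eqref{eq:block} is $\kappa\,\bar\beta(x,y)_j$ for
$x=(\norm{u_a}_q)_a$ and $y=(\norm{v_b}_q)_b$. Its $p$-norm over $j$ is thus at
most $\kappa\bar\gamma\norm{u}_q\norm{v}_q$, and the other proofs are unchanged.
Lemma~\ref{lem:block}, applied to $[\,|\mL|;|\mR|;|\mP|\,]$ with scalar blocks,
gives $\bar\gamma\le\gamma$.
\end{proof}

For $q=\infty$, vectors of ones show that $\bar\gamma=\gamma$. For
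$(p,q)=(\infty,2)$, the number $\bar\gamma$ is the largest spectral norm of the
matrices of the bilinear forms $\bar\beta(\cdot,\cdot)_j$. Consider Strassen's
scheme~\eqref{eq:strassen}. After removing zero rows and columns and reordering
the others, these matrices are
\[
\begin{bmatrix}1&0&2\\0&1&2\\2&2&2\end{bmatrix}\ \text{for }c_{11},c_{22},
\qquad
\begin{bmatrix}2&1\\1&0\end{bmatrix}\ \text{for }c_{12},c_{21}.
\]
The first has eigenvalues $1$ and $(3\pm\sqrt{33})/2$, and the second has
eigenvalues $1\pm\sqrt2$. Hence
\[
\bar\gamma=\frac{3+\sqrt{33}}2\approx4.37,\qquad\text{whereas}\qquad
\gamma=4+2\sqrt2\approx6.83 .
\]
Take matrices of order $n=2^\ell$ and a scalar base case, so that
$f^{(0)}=\Gamma^{(0)}=\Gamma=1$ and $Q_0=8$. The max-norm of the error is then
at most $11.4\,n^{2.13}\norm{A}_2\norm{B}_2\,\eps+O(\eps^2)$. The exponent given
in~\cite{DPS} for this algorithm and these norms is $2.78$.

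\section{Conclusion and future work}

The forward error bound for recursive bilinear algorithms comes down to
comparing formulas~\eqref{eq:exact} and~\eqref{eq:computed} term by term. This
requires the linear combinations to be evaluated as inner products; straight
line programs that rely on cancellations are not covered.

The search for accurate schemes in~\cite{DPS,DPS26} minimizes a relaxation of
$\gamma$ along an isotropy orbit. We have not examined whether minimizing
$\bar\gamma$ selects the same schemes.

\end{document}
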